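# Anytime-Constrained Equilibria without Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which anytime constraints allow an equilibrium in which the players randomize independently. Feasibility does not suffice, even for two players who share one budget for one step. For any number of players, a subgame-perfect anytime-constrained Nash equilibrium exists for every reward function if and only if each set of feasible joint actions has a connected component that is a *box tree*. This is a family of product sets glued in a tree pattern, and it can be recognized in polynomial time. For two-player zero-sum rewards, the exact condition is that some component forms a distance-hereditary bipartite graph, and equilibria can then be found by linear programming. Without such structure, deciding existence is NP-complete already for one-step zero-sum games.

## 1 Introduction

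Agents that share a battery or a supply of fuel must stay within budget on every run, and not only on average. Anytime constraints express this requirement [13]. McMahan [12] brought them to Markov games and gave algorithms for correlated equilibria. A correlated policy needs a device that draws the joint action, and independent agents may not have one.

In an unconstrained game, Nash's theorem [14] makes the device optional. Under an anytime constraint, the players must at each stage pick a joint action from a set $X$ that need not be a product. Independent randomization is feasible only when the product of the supports lies in $X$, so each player's support determines which deviations the others may use. We therefore ask:

> Which anytime constraints admit a Nash equilibrium no matter what the rewards are?

The usual fixed-point arguments do not answer this. When one player's probability of an action drops to zero, the others suddenly gain deviations, so the feasible-deviation map is not lower semicontinuous. The feasible product strategies do not form a convex set. Even contractibility of that set is not enough, as our counterexamples show.

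**Past Work.** The existence proposition in [12, Section 2] includes the assertion that a feasible product policy guarantees an anytime-constrained Nash equilibrium. Proposition 1 below shows that this clause is false. The counterexample does not concern the correlated equilibria that are the main subject of [12].

General existence theorems assume continuous deviation maps [5, 8], joint convexity [17], or a Slater condition [1]. The closest recent result is due to Jordan and Kamgarpour [11]. It covers shared constraints that are concave in each player's strategy, under a constraint qualification. Our constraint $\Pr[a\notin X]\le 0$ is linear in each strategy, but it never holds strictly, so the qualification fails.

**Our Contributions.** We give (1) a necessary and sufficient condition for existence with any number of players, (2) a necessary and sufficient condition for zero-sum games, with an efficient solver, and (3) an NP-completeness result for deciding existence when the rewards are given.

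The existence proofs in (1) and (2) solve an ordinary game on each product subset of $X$ and reconcile the solutions along a tree. Most of the work is in the converse of (1). We show that a game without equilibria on a suitable subset of $X$ extends to all of $X$. This excludes several local patterns and certain cycles, and an Euler characteristic count then produces the tree. For (3), we let supports encode truth assignments.

### 1.1 Related Work

**Forbidden Actions.** Matrix games with forbidden entries go back at least to Orlovskii [15]. Połowczuk and Radzik [16] prove existence for bimatrix games with inadmissible pairs under convexity assumptions. We know of no earlier characterization of the admissible sets that work for all payoffs. Quantifying over payoffs follows Gurvich's work on solvable game forms [10], which concerns pure strategies. Passing from local interactions to a dynamic game is in the spirit of [6].

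**Combinatorial Tools.** Junction trees come from the theory of acyclic hypergraphs [4]. We use the structure theorem of Bandelt and Mulder [3] for distance-hereditary graphs, whose maximal bicliques are known to have a tree structure [2]. Our walls are modeled on hyperplanes of cube complexes [18], and orienting them resembles recursive constructions of unique sink orientations [19]. The use of literals and clauses as actions follows [7].

## 2 Equilibria

**Anytime Constraints.** We use the model of [12]. An anytime-constrained Markov game (acMG) $G$ has $n$ players, finitely many states, a finite joint action space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$, a horizon $H$, and an initial state $s_1$. Playing $a$ in state $s$ at time $h$ gives expected rewards $r_h(s,a)\in\mathbb R^n$, a cost vector $c_h\sim C_h(s,a)$, and a next state drawn from $P_h(s,a)$. Cost distributions have finite support. All players observe past states, actions and costs.

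Given a budget vector $B$, a policy is *feasible* if almost surely $\sum_{t\le h}c_t\le B$ for all $h$. We assume throughout that some policy is feasible. A history is *feasible* if some feasible policy reaches it with positive probability. In a *product policy*, the players randomize independently after each history.

**Definition 1 (Nash Equilibria [12]).** A product policy $\pi$ is an *anytime-constrained subgame-perfect Nash equilibrium* (ACSPNE) if the following hold from every feasible history:

1. $\pi$ is feasible.
2. No player $i$ raises its expected total reward by a deviation $\pi_i'$ for which $(\pi_i',\pi_{-i})$ is feasible.

It is an ACNE if these hold from the initial history. The two notions agree when $H=1$.

**Stage Games.** Let $\bar c$ denote the cost accumulated so far. Working backward in time, let $X_h(s,\bar c)$ consist of the joint actions for which every possible cost $c$ and next state $s'$ satisfy

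$$\bar c+c\le B\qquad\text{and, if } h<H,\qquad X_{h+1}(s',\bar c+c)\neq\varnothing .$$

The *stage sets* of $G$ are the sets $X_h(s,\bar c)$ that occur at feasible histories. These are the feasible action sets of [12, Section 3]. They can be computed in time $\mathrm{poly}(|G|,D_G)$, where $D_G$ counts the possible cumulative cost vectors within budget.

**Definition 2 (Solvability).** Let $\varnothing\ne X\subseteq\mathcal A$ and $u:X\to\mathbb R^n$. An *equilibrium* of $(X,u)$ is a product distribution $\sigma$ with $\operatorname{Supp}\sigma\subseteq X$ such that

$$u_i(a_i,\sigma_{-i})\le u_i(\sigma)\qquad\text{whenever }\{a_i\}\times\operatorname{Supp}\sigma_{-i}\subseteq X .$$

We call $X$ *solvable* if an equilibrium exists for every $u$. For $n=2$, we call $X$ *zero-sum solvable* if one exists whenever $u_2=-u_1$.

Each of the following sets arises from a single budget on the sum of the players' costs.

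**Proposition 1 (Nonexistence).** *None of the sets*

$$O_1=\{0,1,2\}^2\setminus\{(2,2)\},\qquad O_2=\{0,1\}^3\setminus\{(1,1,1)\},\qquad O_3=\{x\in\{0,1\}^3: x_2+x_3\le1\}$$

*is solvable. In particular, a two-player acMG with $H=1$ can have a feasible product policy and no ACNE.*

Our question for Markov games is exactly a question about stage sets.

**Lemma 1 (Reduction).** *Fix all data of $G$ except the rewards. An ACSPNE exists for every reward function if and only if every stage set is solvable. For $n=2$, the same holds for zero-sum rewards and zero-sum solvability.*

## 3 Characterization

**Boxes.** We call the elements of $X$ *points*. A *box* of $X$ is a nonempty product set $F=F_1\times\dots\times F_n\subseteq X$. Its *directions* are the players $i$ with $|F_i|\ge2$. We need four kinds of boxes.

- An *$i$-edge* is a two-point box with direction $i$.
- A *square* is a four-point box with two directions.
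- An *$i$-line* is a nonempty set of the form $\{x\in X:x_{-i}=a_{-i}\}$.
- A *block* is a maximal box with at least two directions.

Every box lies in a line or a block. The edges make $X$ a graph, and connectedness and components refer to this graph.

**Observation 1 (Locality).** A product distribution supported in $X$ is an equilibrium if and only if it is an ordinary Nash equilibrium of every box containing its support. Indeed, an action is a feasible deviation exactly when adding it to the player's support gives a box.

Boxes are connected, so the equilibria of $X$ are those of its components. Hence $X$ is solvable if and only if some component is, and likewise for zero-sum solvability. Also, an equilibrium of $X$ supported in $Y\subseteq X$ is an equilibrium of $Y$.

**Definition 3 (Box Trees).** A *junction tree* for $X$ is a finite tree whose nodes are boxes of $X$, with repeats allowed, such that

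1. every box of $X$ lies in some node, and
2. the nodes containing any given point form a subtree.

A connected set is a *box tree* if it has a junction tree and any two distinct blocks share at most one point.

**Theorem 1 (Characterization).** *For any number of players, $X$ is solvable if and only if some component of $X$ is a box tree. This can be tested in time $\mathrm{poly}(n,|\mathcal A|)$.*

Together with Lemma 1, this answers our question.

**Corollary 1 (Markov Games).** *An acMG has an ACSPNE for every reward function if and only if each stage set has a component that is a box tree. This can be tested in time $\mathrm{poly}(|G|,D_G)$.*

Sections 4 and 5 give the two directions of Theorem 1.

## 4 Existence

Each node of a junction tree has a Nash equilibrium. By Observation 1, we need one that remains an equilibrium in all other nodes containing its support. It is enough to control neighboring nodes. We state this for abstract labels so that we can reuse it for zero-sum games.

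**Lemma 2 (Gluing).** *Give each node $F$ of a junction tree a label $\lambda_F$, which determines a box $\operatorname{Supp}\lambda_F\subseteq F$. Suppose adjacent nodes have equal labels whenever both supports lie in the intersection of the two nodes. Then one of these labels $\lambda$ is the label of every node containing $\operatorname{Supp}\lambda$.*

In a box tree, two maximal boxes can share several points only if one is a line and the other is a block. A suitable tie-breaking rule on the lines then gives the hypothesis of Lemma 2.

**Proposition 2 (Existence).** *Every box tree is solvable.*

## 5 Obstructions

An unsolvable subset does not in general make $X$ unsolvable, since every set lies in the solvable set $\mathcal A$. We must choose payoffs that lead the players into the subset without creating mixed equilibria elsewhere. We do this by cutting $X$ recursively.

**Definition 4 (Splits).** A *split* partitions $X$ into two nonempty sides, $\{x:x_i\in D\}$ and $\{x:x_i\notin D\}$, for some player $i$ and $D\subseteq\mathcal A_i$. Its *pieces* are the components of the two sides. A box is *crossing* if it meets both sides. The *walls* are the classes of crossing boxes under the equivalence relation generated by inclusion.

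A crossing box meets exactly one piece on each side, and nested crossing boxes meet the same two pieces. The walls are therefore the links of a multigraph on the pieces, which we call the *split graph*. It is connected if $X$ is. We say "link" in auxiliary graphs to keep "edge" for boxes.

**Extending Games.** Call a nonempty $Y\subseteq X$ *closed* if there is a product set $\mathcal A'\supseteq Y$ such that every box of $X\cap\mathcal A'$ containing an edge of $Y$ lies in $Y$. Single points are closed. So are the nonempty restrictions $X\cap\mathcal A'$ and their components.

**Lemma 3 (Extension).** *Let $X$ be connected and $Y$ closed. For every payoff $v$ on $Y$, there is a payoff $u$ on $X$ such that every equilibrium of $(X,u)$ is an equilibrium of $(Y,v)$. In particular, if $X$ is solvable, then so is $Y$.*

Taking $Y$ to be a point lets us drive each piece of a split toward an exit of our choice. This rules out cycles.

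**Lemma 4 (Splits).** *If $X$ is connected and solvable, then every split has solvable pieces and its split graph is a tree.*

**Local Structure.** We say $X$ *contains* $O_k$ if some restriction $X\cap\mathcal A'$ equals $O_k$ after renaming players and actions and dropping players with one action. By Proposition 1 and Lemma 3, a connected solvable set contains none of $O_1,O_2,O_3$.

**Lemma 5 (Blocks).** *If $X$ contains none of $O_1,O_2,O_3$, then distinct blocks share at most one point.*

Call the lines and blocks *cells*. Lines of different players count as different cells, so each point lies on exactly $n$ lines. Let $I$ be the bipartite graph on the cells that links a block and a line when they share at least two points. Let $I_x$ be the subgraph induced by the cells containing $x$.

**Lemma 6 (Wheels).** *If $X$ is connected and solvable, then every $I_x$ is a forest.*

A cycle in $I_x$ would give a ring of squares around $x$, on which the players can be made to circulate forever. An alternating count of boxes shows that there are no further obstructions.

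**Lemma 7 (Counting).** *Let $X$ be connected and solvable. Form $J$ from $I$ by adding, for each point $x$, links between lines through $x$ that complete $I_x$ to a tree. For any such choice of links, $J$ is a junction tree for $X$.*

## 6 Computation

**Zero-Sum Games.** Now let $n=2$. The row player maximizes $u=u_1$ and the column player minimizes it. Let $\Gamma(X)$ be the bipartite graph on the actions occurring in $X$, with $a_1$ adjacent to $a_2$ when $(a_1,a_2)\in X$.

A *hole* is an induced cycle of length at least six. A *domino* is a six-cycle with one chord joining opposite vertices. A connected bipartite graph is *distance-hereditary* exactly when it has no hole and no induced domino [3]. For zero-sum payoffs, the condition on blocks disappears.

**Theorem 2 (Zero-Sum).** *For connected $X\subseteq\mathcal A_1\times\mathcal A_2$, the following are equivalent.*

1. *$X$ is zero-sum solvable.*
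2. *$\Gamma(X)$ is distance-hereditary.*
3. *$X$ has a junction tree.*

*In this case, Algorithm 1 computes an exact equilibrium for rational $u$ in polynomial time.*

> **Algorithm 1: Zero-Sum Solver**
>
> 1. Build a junction tree for $X$.
> 2. For each node $F$, compute an equilibrium $(\sigma_1^F,\sigma_2^F)$ of the matrix game on $F$ with the largest support. Call this support $E(F)$.
> 3. Among these supports, find $E=E_1\times E_2$ such that $E(F)=E$ for every node $F\supseteq E$.
> 4. Set $N_1=\{a_1:\{a_1\}\times E_2\subseteq X\}$ and $N_2=\{a_2:E_1\times\{a_2\}\subseteq X\}$.
> 5. Choose nodes $F\supseteq N_1\times E_2$ and $F'\supseteq E_1\times N_2$.
> 6. Return $(\sigma_1^{F'},\sigma_2^{F})$.

**Remark 1 (Two Players).** Theorems 1 and 2 and Lemmas 3 and 5 show that a connected two-player set is solvable exactly when $\Gamma(X)$ has no hole, no induced domino, and no induced $K_{3,3}$ minus an edge. Thus $O_1$ is the only pattern separating the general-sum case from the zero-sum case.

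**Markov Games.** We apply Algorithm 1 by backward induction. Exact values can become long over many stages, so we also give a rounded version.

Ordinary $\epsilon$-equilibrium would be a weak guarantee here. In a stage game, a little probability on all of a maximal box makes every deviation outside that box infeasible. We instead call a product policy *$\epsilon$-well-supported* if it is feasible from every feasible history, and at each such history every action in a player's support, followed by the policy, earns at least the value of any feasible deviation minus $\epsilon$.

**Theorem 3 (Solver).** *Let $G$ be a two-player zero-sum acMG with rational data in which every stage set has a distance-hereditary component. An exact ACSPNE can be found by solving $\mathrm{poly}(|G|,D_G)$ linear programs. An $\epsilon$-well-supported policy can be found in time $\mathrm{poly}(|G|,D_G,\log(1/\epsilon))$.*

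For integer costs of polynomial magnitude, $D_G$ is polynomial. The hypothesis holds in a basic model of competition for a resource.

**Corollary 2 (Shared Budget).** *Suppose two players share one scalar budget, costs have the form $c_h(s,a)=f_h(s,a_1)+g_h(s,a_2)$, and the support of $P_h(s,a)$ does not depend on $a_2$. Then Theorem 3 applies for all zero-sum rewards.*

The transition probabilities themselves may depend on both actions. The conclusion fails for general-sum rewards, by $O_1$. It also fails for two additive budgets, which can forbid $(1,2)$ and $(2,1)$ in $\{0,1,2\}^2$ and so produce a domino.

**Given Rewards.** An unsolvable set may still have an equilibrium for particular payoffs. Detecting this is hard, even though feasibility is trivial to check when $H=1$.

**Theorem 4 (Hardness).** *Deciding whether a two-player acMG with $H=1$ has an ACNE is NP-complete, even for zero-sum rewards.*

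## 7 Conclusion

Independent play is guaranteed to have a subgame-perfect equilibrium exactly when every stage set has a box-tree component. For zero-sum games, a component with a junction tree is necessary and sufficient, and it also yields an algorithm.

Theorem 1 concerns all payoffs, including those with ties, and our game on $O_3$ uses a tie. We leave open which sets are solvable for generic payoffs when $n\ge3$.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

**The set $O_1$.** Index rows and columns by $0,1,2$, and use the payoffs

$$\begin{pmatrix}(2,1)&(0,0)&(0,2)\\(0,0)&(1,2)&(1,1)\\(1,1)&(2,0)&*\end{pmatrix}.$$

An equilibrium is a Nash equilibrium of one of the two maximal boxes.

In $\{0,1,2\}\times\{0,1\}$, strict dominance removes row 1, then column 1, then row 2. This leaves $(0,0)$, where the column player gains by moving to column 2.

In $\{0,1\}\times\{0,1,2\}$, it removes column 0, then row 0, then column 2. This leaves $(1,1)$, where the row player gains by moving to row 2.

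To obtain an acMG, let action 2 cost either player one unit of a shared budget of 1, and let the other actions be free.

**The set $O_2$.** Let $u_i(x)=x_i(1-2x_{i+1})$, with indices modulo 3. The maximal boxes are the faces $x_{i+2}=0$. On such a face, action 1 is strictly dominant for player $i+1$, and player $i$ then plays 0. At the resulting point, player $i+2$ gains by a feasible move to 1.

**The set $O_3$.** Let

$$u_1=x_1(x_3-x_2),\qquad u_2=x_2(3x_1-1),\qquad u_3=x_3(2-3x_1).$$

In a supposed equilibrium, let $p$ be the probability that $x_1=1$. If player 2 uses action 1 with positive probability, feasibility forces $x_3=0$. Then $p=0$, and player 2 strictly prefers 0, a contradiction. Similarly, if player 3 uses action 1, then $p=1$ and player 3 strictly prefers 0. So both play 0. Each may then deviate to 1, which forces both $p\le1/3$ and $p\ge2/3$. ∎

### A.2 Proof of Lemma 1

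Backward induction shows that a policy is feasible from a feasible history exactly when it uses only stage-set actions at all histories it reaches from there. In particular, extending a feasible history by a stage-set action and any possible outcome gives a feasible history.

Suppose all stage sets are solvable. Put $V_{H+1}=0$. For $h=H,\dots,1$, define on each stage set

$$Q_h(s,\bar c,a)=r_h(s,a)+\mathbb E\,[V_{h+1}(s',\bar c+c)].$$

Let $\pi_h(s,\bar c)$ be an equilibrium for this payoff, and let $V_h(s,\bar c)$ be its value vector. Then $\pi$ is feasible from every feasible history and has value $V$.

A feasible deviation of player $i$ uses only feasible stage deviations at each history it reaches. If its values at time $h+1$ are at most $V_{i,h+1}$, the stage equilibrium condition bounds its values at time $h$ by $V_{i,h}$. So $\pi$ is an ACSPNE. If the rewards are zero-sum, then so is every $Q_h$.

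Conversely, suppose a stage set $X_h(s,\bar c)$ has no equilibrium for a payoff $u$. Set $r_h(s,\cdot)=u$ on this set, and set all other rewards to zero. At a feasible history ending in $(s,\bar c)$ at time $h$, an ACSPNE would play a product distribution supported in the stage set. Some player then has a profitable feasible stage deviation.

Let that player use it and then return to the policy. All successor histories are feasible, so condition 1 of Definition 1 makes this deviation feasible. Later rewards vanish, so it is profitable, a contradiction. These rewards are zero-sum if $u$ is. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 2

Partition the tree into maximal subtrees of constant label, called classes. For a link $FF'$ between different classes, draw an arrow $F\to F'$ if $\operatorname{Supp}\lambda_F\subseteq F'$. By hypothesis, no link receives both arrows. There are fewer such links than classes, so some class has no outgoing arrow. Let $\lambda$ be its label.

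The nodes containing $\operatorname{Supp}\lambda$ form a subtree, since they are an intersection of subtrees. This subtree includes the class. If it were larger, it would contain a link carrying an arrow out of the class. ∎

### B.2 Proof of Proposition 2

If one node of a junction tree lies in another, then it lies in its neighbor on the path between them, and we can merge it into that neighbor. Repeating this gives a junction tree whose nodes are exactly the maximal boxes. Each is a block or a line.

Label each block $K$ by a Nash equilibrium $\sigma_K$ of the game on $K$. For an $i$-line $\ell$, let $M_\ell$ be the set of maximizers of $u_i$ on $\ell$. Since player $i$ best responds within $K$,

$$K\cap M_\ell\ne\varnothing\ \text{ and }\ \operatorname{Supp}\sigma_K\subseteq\ell\quad\Longrightarrow\quad\operatorname{Supp}\sigma_K\subseteq M_\ell. \tag{1}$$

Label each line node $\ell$ as follows.

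- If $|M_\ell|\ge2$ and some block $K\supseteq M_\ell$ has $\operatorname{Supp}\sigma_K\subseteq\ell$, put $\sigma_\ell=\sigma_K$.
- Otherwise, let $\sigma_\ell$ be uniform on $M_\ell$.

By (1), $\sigma_\ell$ is always supported in $M_\ell$, so it is a Nash equilibrium of $\ell$.

We check the hypothesis of Lemma 2. It is immediate for nodes sharing at most one point, which covers two lines and two blocks. So suppose $\sigma_\ell$ and $\sigma_K$ are both supported in $\ell\cap K$. Then $K$ meets $M_\ell$, and by (1) both supports lie in $M_\ell\cap K$. If this set is a single point, the labels agree.

Otherwise $|M_\ell\cap K|\ge2$. The second rule cannot have been used, because it would give $M_\ell\subseteq K$ and the first rule would then apply. Hence $\sigma_\ell=\sigma_{K'}$ for a block $K'\supseteq M_\ell$. This block shares two points with $K$, so $K'=K$.

Lemma 2 now gives a distribution that is a Nash equilibrium of every maximal box containing its support. By Observation 1, it is an equilibrium. ∎

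## C Proofs for Sections 3 and 5

**Tilting.** The equilibria of a game depend only on its *edge differences*, the numbers $u_j(x)-u_j(y)$ for $j$-edges $\{x,y\}$.

Fix a payoff $u$, a split by player $i$, and a constant $\Lambda>\max u_i-\min u_i$. To *tilt* a wall toward one side, add $\Lambda$ to $u_i$ on that side of every $i$-line belonging to the wall. Each crossing line belongs to exactly one wall, so several walls can be tilted independently.

**Observation 2.** Tilting has the following effects.

- (a) Only the differences on crossing edges of tilted walls change. In particular, each piece keeps its equilibria.
- (b) The support of an equilibrium is not a member of a tilted wall.
- (c) The disfavored endpoint of an edge in a tilted wall is not a pure equilibrium.

*Proof.* Parts (a) and (c) are immediate. For (b), suppose the support $F$ belongs to the wall. Every $i$-line meeting $F$ contains a crossing edge of $F$, so it belongs to the wall too. Player $i$ therefore strictly prefers each favored action in $F_i$ to each disfavored one. In an equilibrium, all supported actions earn the same payoff. ∎

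### C.1 Proof of Lemma 3

We construct $u$ so that it has the same edge differences as $v$ on $Y$ and all its equilibria are supported in $Y$. This implies the lemma. We use induction on $|X|$, the case $|X|=1$ being trivial.

Let $\mathcal A'$ witness that $Y$ is closed. If $X\not\subseteq\mathcal A'$, choose $i$ such that $x_i\notin\mathcal A_i'$ for some point $x$, and split with $D=\mathcal A_i'$. Otherwise choose any split.

Call a wall *internal* if it contains an edge of $Y$. In the first case no wall is internal. In the second case, all boxes of an internal wall lie in $Y$. Indeed, if a crossing box lies in $Y$, then so do its sub-boxes and, by closedness, all boxes containing it.

Call the pieces meeting $Y$ *roots*. Choose a spanning forest of the split graph with exactly one root in each tree, and direct it toward the roots. No forest wall is internal, since each has an end that is not a root. For each non-root piece $Z$, let $z_Z\in Z$ be an endpoint of an edge in its outgoing forest wall. Define $u$ in three steps.

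1. On a root $Z$, apply the induction hypothesis to the closed subset $Y\cap Z$ with payoff $v$. On any other piece $Z$, apply it to $\{z_Z\}$.
2. On each $i$-line of an internal wall, reset $u_i=v_i$. Such a line lies in $Y$, so no edge difference within a piece changes.
3. Tilt every wall that is not internal. Tilt forest walls in their forest direction and the rest arbitrarily.

Every edge of $Y$ lies within a root or belongs to an internal wall, so its difference agrees with $v$.

Consider an equilibrium of $(X,u)$. If its support is crossing, then by Observation 2(b) it belongs to an internal wall and lies in $Y$. Otherwise it is an equilibrium of a single piece $Z$. If $Z$ is a root, the support lies in $Y$. If not, the equilibrium is the point $z_Z$, which Observation 2(c) excludes. ∎

### C.2 Proof of Lemma 4

Each piece is a component of a restriction of $X$, so it is solvable by Lemma 3.

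Suppose the split graph has a cycle, possibly formed by two parallel walls. Orient the cycle cyclically, direct a spanning forest toward it, and orient the remaining walls arbitrarily. Every piece $Z$ now has an outgoing wall. Let $z_Z\in Z$ be an endpoint of an edge in that wall.

By Lemma 3, choose a payoff on $Z$ whose only possible equilibrium is $z_Z$. Then tilt all walls along the orientation. By Observation 2, no equilibrium remains, a contradiction. ∎

### C.3 Proof of Lemma 5

The hypothesis gives two completion rules.

- (R1) If eight points of a $3\times3$ product lie in $X$, so does the ninth.
- (R2) If two squares of $X$ share an edge and together have three directions, the cube they span lies in $X$.

A failure of (R1) gives $O_1$. A failure of (R2) gives $O_2$ or $O_3$.

**Claim.** *A block $K$ contains every square of $X$ that shares an edge with it.*

Let the shared edge $e$ have direction $i$. The other two points of the square arise from $e$ by changing some coordinate $j\ne i$ to an action $b$. Suppose $b\notin K_j$. Call $y\in K$ *good* if $(b,y_{-j})\in X$. Goodness does not depend on $y_j$, and both ends of $e$ are good.

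Suppose a $k$-edge of $K$ with $k\neq j$ has two good ends. Changing any coordinate other than $k$, within $K$, preserves this property. This is trivial for coordinate $j$ and follows from (R2) for the others. Hence every point of $K$ whose $k$th coordinate is used by that edge is good. In particular, every $y\in K$ with $y_i\in e_i$ is good.

If $K$ has a direction $k\notin\{i,j\}$, these good points include a $k$-edge using any prescribed element of $K_k$. So all of $K$ is good.

Otherwise the directions of $K$ are $i$ and $j$. For $y_i\notin e_i$, apply (R1) with rows $e_i\cup\{y_i\}$ and with columns $b$ and two elements of $K_j$. Again all of $K$ is good.

Thus $b$ can be added to $K_j$, contradicting maximality. This proves the claim.

Now suppose distinct blocks $K,K'$ share two points, so that the box $K\cap K'$ has a direction. We find a direction $i$ of $K\cap K'$ and a player $j\ne i$ with $K_j'\not\subseteq K_j$. Start with any $k$ such that $K_k'\not\subseteq K_k$.

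- If $K\cap K'$ has a direction $i\neq k$, take $j=k$.
- Otherwise take $i=k$, and let $j$ be another direction of $K'$. Then $|K_j\cap K_j'|=1<|K_j'|$.

An $i$-edge of $K\cap K'$ and an action in $K_j'\setminus K_j$ span a square in $K'$ that does not lie in $K$. This contradicts the claim. ∎

### C.4 Proof of Lemma 6

By Lemma 5, distinct blocks share at most one point. Suppose $I_x$ has a cycle, and take a shortest one. After renaming players, it is

$$\ell_1,K_1,\ell_2,K_2,\dots,\ell_k,K_k\qquad(k\ge2),$$

where $\ell_t$ is the $t$-line through $x$ and indices are modulo $k$. The cycle has no chord, so the directions of $K_t$ among $1,\dots,k$ are exactly $t$ and $t+1$.

**The Wheel.** Write $\mathbf e_t$ for the $t$th unit vector. Rename actions so that $x=0$ and $K_t$ contains $\mathbf e_t$ and $2\mathbf e_{t+1}$. The actions named 1 and 2 are distinct because consecutive blocks share only $0$. Put

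$$\mathcal A'=\{0,1,2\}^k\times\{0\}^{n-k},\qquad q_t=\mathbf e_t+2\mathbf e_{t+1}.$$

The points $2\mathbf e_t\in K_{t-1}$ and $\mathbf e_{t+1}\in K_{t+1}$ are not in $K_t$. Therefore

$$K_t\cap\mathcal A'=S_t:=\{0,\ \mathbf e_t,\ 2\mathbf e_{t+1},\ q_t\}.$$

Let $Y=\bigcup_tS_t$. A point of $X\cap\mathcal A'$ with exactly two nonzero coordinates spans, with $0$, a square of $X$. That square shares an edge with some $K_t$ and so lies in $K_t$. The point is therefore $q_t$. Hence $Y$ consists of all points of $X\cap\mathcal A'$ with at most two nonzero coordinates.

No two points $q_t$ are adjacent. For $k=2$ they are $(1,2)$ and $(2,1)$, and for $k\geq 3$ they have different pairs of nonzero coordinates. So the edges of $Y$ are those of the squares $S_t$, together with the edges $\{\mathbf e_t,2\mathbf e_t\}$.

**Closedness.** Let $F$ be a box of $X\cap\mathcal A'$ containing an edge $e$ of $Y$.

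- Suppose $F$ has one direction. The points of $e$ have at most one nonzero coordinate outside that direction, so $F\subseteq Y$.
- Suppose $F$ has several directions and $e\subseteq S_t$. A block containing $F$ shares $e$ with $K_t$, so $F\subseteq K_t\cap\mathcal A'=S_t$.
- Suppose $F$ has several directions and $e=\{\mathbf e_t,2\mathbf e_t\}$. Shifting $e$ in another direction of $F$ gives two adjacent points with exactly two nonzero coordinates each. This is impossible.

So $Y$ is closed. Its maximal boxes are the squares $S_t$ and the lines $L_t=\{0,\mathbf e_t,2\mathbf e_t\}$.

**Payoffs.** For $t\le k$, set

$$v_t(y)=0\ \text{ if }y_t=0,\qquad v_t(y)=1\ \text{ if }y_t=2,\qquad v_t(\mathbf e_t)=2,\qquad v_t(q_t)=-1.$$

The other players receive zero. In $S_t$, action 2 is strictly dominant for player $t+1$, and player $t$ then plays 0. So the only Nash equilibrium of $S_t$ is $2\mathbf e_{t+1}$. The only Nash equilibrium of $L_t$ is $\mathbf e_t$.

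The first fails in $L_{t+1}$, and the second fails in $S_t$. By Observation 1, $Y$ is unsolvable, contradicting Lemma 3. ∎

### C.5 Proof of Lemma 7

Each $I_x$ is a forest and each of its components contains a line, so the required links can be added. For a box $F$, let $J_F$ be the subgraph of $J$ induced by the cells containing $F$.

Every $J_F$ is a nonempty tree. If $F$ is a point, this holds by construction, because two lines through another point cannot both contain $F$. A larger box lies in at least one cell, in at most one line, and in at most one block. If it lies in both a line and a block, these are linked.

The trees of adjacent points share a line, so $J$ is connected. It remains to show that $J$ has no cycle.

**An Alternating Count.** Define

$$\operatorname{sgn}F=\prod_j(-1)^{|F_j|-1},\qquad\chi(X)=\sum_{F\text{ a box of }X}\operatorname{sgn}F.$$

Applying the binomial theorem in each coordinate gives, for every box $F'$,

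$$\sum_{F\subseteq F'}\operatorname{sgn}F=1. \tag{2}$$

For a graph, let $\eta$ be its number of nodes minus its number of links. Associate to each link of $J$ the box in which its ends intersect. A node or link belongs to $J_F$ exactly when its box contains $F$. Since $\eta(J_F)=1$, exchanging sums and using (2) gives

$$\chi(X)=\sum_F\operatorname{sgn}F\cdot\eta(J_F)=\eta(J)\le1. \tag{3}$$

Equality holds exactly when the connected graph $J$ is a tree.

**Induction.** We show by induction on $|X|$ that $\chi(X)=1$ for every connected solvable $X$. This is clear for a point. Otherwise take any split. By Lemma 4 and the induction hypothesis, the boxes inside each piece contribute 1 to $\chi(X)$.

For a wall $W$, put $J_W=\bigcup_{F\in W}J_F$. This graph is connected, because each $J_F$ is a nonempty tree and nested boxes give nested trees. Its nodes and links are exactly those whose boxes belong to $W$.

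For $F'\in W$, the members of $W$ inside $F'$ are its crossing sub-boxes. Applying (2) to $F'$ and to its two sides shows that their signs sum to $1-1-1=-1$. Hence

$$\sum_{F\in W}\operatorname{sgn}F=\sum_{F\in W}\operatorname{sgn}F\cdot\eta(J_F)=-\eta(J_W)\ge-1.$$

The split graph is a tree by Lemma 4, so

$$\chi(X)\ge\#\text{pieces}-\#\text{walls}=1.$$

Together with (3), this completes the induction and shows that $J$ is a tree. ∎

### C.6 Proof of Theorem 1

It suffices to treat connected $X$. Proposition 2 gives sufficiency, and Lemmas 5 and 7 give necessity.

For the test, first search for $O_1,O_2,O_3$. Each relevant product is spanned by at most three elements of $\mathcal A$, so this takes polynomial time. If none occurs, each square lies in a unique block by Lemma 5. We can then list all blocks by enlarging each square greedily. Finally, check that every $I_x$ is a forest, build $J$, and check that it is a tree.

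A solvable set passes all checks by Lemmas 3, 6 and 7. A set that passes is a box tree with junction tree $J$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 2

**(1) ⇒ (2).** On a hole, assign payoffs 0 and 1 alternately around the cycle. The maximal boxes are lines, each containing one 0 and one 1. The row player's lines have the 1 as their only Nash equilibrium, and the column player's lines have the 0. Every point lies on a line of each kind, so there is no equilibrium.

On a domino, index rows and columns by $0,1,2$ and use

$$\begin{pmatrix}0&-2&-1\\1&2&*\\2&*&-2\end{pmatrix}.$$

By iterated strict dominance, each maximal box has a unique Nash equilibrium, and each of these admits a profitable deviation.

| Maximal box | Nash equilibrium | Deviation to |
|---|---|---|
| $\{0,1\}^2$ | $(1,0)$ | $(2,0)$ |
| $\{0,1,2\}\times\{0\}$ | $(2,0)$ | $(2,2)$ |
| $\{0,2\}^2$ | $(0,2)$ | $(0,1)$ |
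| $\{0\}\times\{0,1,2\}$ | $(0,1)$ | $(1,1)$ |

If $\Gamma(X)$ has a hole or an induced domino, start from the corresponding game. Add the remaining vertices one at a time, keeping the induced graph connected. Give a new row distinct entries below all existing entries. Give a new column distinct entries above all existing entries.

We check that adding a row creates no equilibrium. Columns are symmetric. An equilibrium avoiding the new row would be an equilibrium of the old game. The new row cannot be mixed with an old one, since it is strictly worse. If it is played alone, the column player's best response is a single column. That column has an old neighbor, to which the row player profitably deviates.

**(2) ⇒ (3).** By [3], a connected bipartite distance-hereditary graph with at least two vertices can be built from one adjacent pair by adding pendant vertices and twins. A twin has the same neighbors as an existing vertex. Start with a one-node junction tree. We describe how to add a row $r'$, and columns are symmetric.

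If $r'$ is a twin of $r$, add $r'$ to the row set of every node using $r$. A new point $(r',c)$ lies in the same nodes as $(r,c)$. Replacing $r'$ by $r$ in any new box gives an old box, so every new box lies in a node.

If $r'$ is pendant at column $c$, every box using $r'$ lies in the enlarged line of column $c$. Attach this line as a leaf to a node containing the old line of column $c$.

Both operations preserve the two properties of a junction tree. The final tree has at most $|\mathcal A_1|+|\mathcal A_2|$ nodes. Deleting a pendant vertex or twin keeps the graph connected and distance-hereditary, so a construction order can be found greedily.

**(3) ⇒ (1).** By strict complementarity [9], every zero-sum matrix game has an equilibrium in which every unused action is strictly worse than the used ones. Every optimal strategy is a best response to the opponent's part of this equilibrium. So its support contains the support of every other equilibrium. For a box $F$, this is the support $E(F)$.

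If $E(F)\subseteq F'\subseteq F$ for a box $F'$, the same pair is strictly complementary in $F'$. Hence $E(F')=E(F)$. In particular, if $E(F)$ and $E(F'')$ both lie in $F\cap F''$, then both equal $E(F\cap F'')$. Lemma 2, with labels $E(F)$, therefore supplies the box $E$ in Step 3 of Algorithm 1.

The nodes $F,F'$ in Step 5 contain $E$, so their chosen equilibria have support exactly $E$. Both are equilibria of the matrix game on $E$, and so they have a common value $v$.

The returned pair also has support $E$. Its feasible deviations are therefore exactly $N_1$ and $N_2$. Optimality in $F$ and $F'$ gives

$$u(a_1,\sigma_2^F)\le v\quad(a_1\in N_1),\qquad u(\sigma_1^{F'},a_2)\ge v\quad(a_2\in N_2).$$

So the returned pair has value $v$ and is an equilibrium.

**Running Time.** To perform Step 2, find for each action an optimal strategy that maximizes its probability, and average these strategies for each player. This takes polynomially many linear programs of polynomial size. The other steps are direct searches. ∎

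### D.2 Proof of Theorem 3

Run the backward induction of Appendix A.2, applying Algorithm 1 to a distance-hereditary component of each stage set. This gives an exact ACSPNE with the stated number of linear programs.

For the second claim, let $\delta$ be a power of two in $[\epsilon/(4H),\epsilon/(2H)]$. After solving each stage game, round its value to a multiple $\hat V_h$ of $\delta$, and use the rounded values at the preceding stage. The programs now have polynomial size. The resulting policy $\pi$ uses only stage-set actions, so it is exactly feasible.

Write $\hat V_{1,h}=\hat V_h$ and $\hat V_{2,h}=-\hat V_h$. In each stage game solved, every supported action attains the unrounded value, and no feasible action does better. Backward induction then gives two bounds for player $i$ at time $h$:

- Every supported action, followed by $\pi$, earns at least $\hat V_{i,h}-(H-h+1)\delta$.
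- Every feasible deviation earns at most $\hat V_{i,h}+(H-h+1)\delta$.

The gap is at most $2H\delta\le\epsilon$. ∎

### D.3 Proof of Corollary 2

Put $w_{H+1}=0$, and define

$$m_h(s,a)=c_h(s,a)+\max_{s'\in\operatorname{Supp}P_h(s,a)}w_{h+1}(s'),\qquad w_h(s)=\max\{0,\min_a m_h(s,a)\}.$$

Backward induction gives $X_h(s,\bar c)=\{a:m_h(s,a)\le B-\bar c\}$. By assumption, $m_h(s,a)$ is a function of $a_1$ plus a function of $a_2$. So the neighborhoods of the rows are nested, and the graph of each stage set is connected. A hole or a domino has two rows with incomparable neighborhoods, so neither occurs as an induced subgraph. ∎

### D.4 Proof of Theorem 4

Any game $(X,u)$ is a one-step acMG with budget 0, cost 0 on $X$, and cost 1 elsewhere. For membership in NP, guess the supports. They determine the feasible deviations. The remaining conditions, including positivity on the supports, can be checked by linear programming.

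For hardness, take a CNF formula with $m\ge1$ variables and at least one clause, and put $\delta=1/(2m)$. The rows are the literals and two actions $\alpha,\beta$. The columns are the literals, the clauses, and an action $\gamma$. Number the literals and the clauses from 1. The payoffs are as follows, where $*$ means forbidden.

| | $j$th literal $q$ | $j$th clause | $\gamma$ |
|---|---|---|---|
| literal $p$ | $*$ if $q=\neg p$; otherwise $\mathbf 1[p=q]+\delta\,\mathbf 1[q\text{ negative}]$ | $*$ if $p$ is in the clause; otherwise $-j$ | $*$ |
| $\alpha$ | $*$ | $0$ | $-1$ |
| $\beta$ | $-j$ | $*$ | $0$ |

**From Assignments to Equilibria.** Let $L$ be the set of true literals of a satisfying assignment, and suppose $k$ of them are negative. Put $v=(1+k\delta)/m$. Let the column player be uniform on $L$. Let the row player give $p\in L$ probability $v-\delta\,\mathbf 1[p\text{ negative}]$. These probabilities are positive and sum to one.

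Every row and column in $L$ yields $v$. All other literals are infeasible for both players. Every clause is infeasible because it meets $L$. The only remaining feasible deviation is $\beta$, which earns a negative payoff. So this is an equilibrium.

**From Equilibria to Assignments.** Any two row groups of the table are jointly compatible with at most one column group. There, one has negative entries and the other has nonnegative entries. The same holds for any two column groups. So in an equilibrium, each player uses a single group.

Five pairs of groups admit a profitable deviation.

- From (literals, clauses), the row player moves to $\alpha$.
- From ($\alpha$, clauses), the column player moves to $\gamma$.
- From $(\alpha,\gamma)$, the row player moves to $\beta$.
- From $(\beta,\gamma)$, the column player moves to a literal.
- At ($\beta$, literals), the column player must use only the last literal, and the row player moves to that literal.

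Hence the row support $L_1$ and the column support $L_2$ consist of literals. If $L_2$ contained both $z$ and $\neg z$, then $L_1$ would contain neither, and column $\neg z$ would concede $\delta$ more than column $z$. So $L_2$ has no complementary pair, and each of its literals is a feasible row.

The most likely literal in $L_2$, played as a row, earns at least $1/m$. The equilibrium value therefore satisfies $v\ge1/m>\delta$. A literal row outside $L_2$ earns at most $\delta$, so $L_1\subseteq L_2$.

If $L_1$ omitted both literals of a variable $z$, column $z$ would be feasible and concede $0<v$. Thus $L_1$ is a complete truth assignment. A clause disjoint from $L_1$ would be a feasible column with negative payoff. So $L_1$ satisfies the formula. ∎
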